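# Interval censoring is the best finite-valued observation for nonparametric regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a lifetime cannot be measured and the statistician may only ask questions about it, with $K+1$ possible outcomes per subject. The questions may be arbitrary, randomized and fully interactive. We find the exact local minimax risk over all such protocols, for the mean and for Sobolev regression near a continuous nondegenerate anchor. The predictor is univariate and is either chosen or has a known density. The bound is attained by interval censoring with $K$ inspection times generated from one uniform variable. For $K=1$ the variance of the response is replaced by $(\int\sqrt{F(1-F)})^2$. For every $K$, the local minimax risk for the mean is of order $1/n$ exactly when this integral is finite. Under a bounded moment of order greater than two and a smooth anchor regression, a two-stage design attains the bound adaptively. Without the moment assumption, the bound for the mean can be approached within any factor greater than one at all distributions at once. With one binary question per subject, it cannot be attained at all of them.

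**Keywords and phrases:** Adaptation, convex order, current status censoring, quantization, sequential design, sharp minimax.

## 1. Introduction

Let $T\ge0$ be a lifetime and $X\in[0,1]$ a predictor. Write $F(t|x)$ for the conditional distribution function and $S:=1-F$. The estimand is the regression

$$m(x):=\mathbb E\{T|X=x\}=\int_0^\infty S(t|x)\,dt. \tag{1.1}$$

For direct observations with normal errors, the minimax mean integrated squared error (MISE) over a Sobolev ellipsoid is asymptotically $P(\alpha,Q)(d/n)^{2\alpha/(2\alpha+1)}$. Here $P(\alpha,Q)$ is Pinsker's constant [18], and the coefficient of difficulty is $d=\int\mathrm{Var}(T|x)/f^X(x)\,dx$, see [8].

Under current status censoring (CSC) one observes only an inspection time $Z$ and the indicator $I(T>Z)$. Efromovich [7] proved that, for a given design density $f^{X,Z}$ and under regularity conditions, the same formula holds with

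$$d=\iint\frac{F(t|x)S(t|x)}{f^{X,Z}(x,t)}\,dt\,dx. \tag{1.2}$$

He listed interval-censored responses and sequential sampling among the open problems.

Formula (1.2) evaluates one way of looking at a hidden response. An experimenter wants to know the best way. Can a different yes-or-no question do better than "has the event occurred?" If $K$ inspections are affordable, how should they be placed? Does it help to return to earlier subjects? Which unbounded lifetimes admit the classical rate under some design?

This paper answers these questions with exact constants. The answers are expressed through one functional $V_K(F)$, which takes the place of the variance.

1. No protocol with $K+1$ outcomes per subject has a smaller local coefficient of difficulty than the one given by $V_K$ (Theorem 2.1).
2. Systematic interval censoring attains this bound (Theorem 3.2). It also dominates every other unbiased scheme, for all convex losses and all values of the lifetime simultaneously (Theorem 3.1).
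3. Two stages suffice under a moment of order greater than two. Neither the conditional distribution nor the smoothness of $m$ has to be known (Theorem 3.3).
4. For the mean, one procedure comes within any prescribed factor of $V_K(F)$ whenever $V_K(F)<\infty$. With one binary question per subject, that factor cannot be one (Theorem 3.4).

Let us relate this to earlier work. Within CSC designs, minimizing (1.2) by the Cauchy–Schwarz inequality gives a density proportional to $\sqrt{FS}$. This is the Neyman allocation familiar from contingent valuation [5]. Sequential choice of the predictor for direct data is studied in [6]. For a given law of two inspection times, the information bound for the mean is defined through an integral equation [10]. These results do not compare censoring with other observations.

That comparison belongs to the literature on quantized data. In parametric models one should quantize the score [23], and the exact one-bit efficiency for symmetric log-concave location families is found in [14]. Fisher information bounds for interactive protocols are developed in [2], and rates for distributed nonparametric regression in [22]. For an unknown distribution, the closest results are those of Lau and Scarlett [15, 16]. They determine the order of the one-bit minimax sample size for the mean over moment classes, including a logarithmic penalty when only the variance is bounded. To our knowledge, the exact nonparametric constant was not known for any $K$, even without a predictor.

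Several of our tools are classical. The optimal schedule is systematic sampling [17]. In the language of quantization it is subtractive dithering [20] with a compander [1]. Unbiased one-bit coding with shared randomness is studied in [4]. Condition (2.1) below is a bound on maximal leakage [13], and the extremal measure in the proof of Theorem 3.1 is the shadow of an atom in the sense of [3]. Formula (2.7) is an infinite-dimensional relative of Elfving's theorem [9]. The new point is that the relaxation (2.1) loses nothing, because a single inspection schedule realizes all of its extremal measures at once.

Section 2 contains the lower bounds, Section 3 the designs and estimators, and Section 4 the conclusions. All proofs are in the Appendix.

We use the cosine basis $\varphi_0:=1$, $\varphi_j(x):=2^{1/2}\cos(\pi jx)$, and write $\|\cdot\|$ for the norm of $L_2[0,1]$. For $\alpha>1/2$ and $Q>0$ set

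$$\mathcal S(\alpha,Q):=\Big\{\sum_j\theta_j\varphi_j:\ \sum_j[1+(\pi j)^{2\alpha}]\theta_j^2\le Q\Big\},$$

$$P(\alpha,Q):=\Big[\frac{\alpha}{\pi(\alpha+1)}\Big]^{\frac{2\alpha}{2\alpha+1}}[(2\alpha+1)Q]^{\frac1{2\alpha+1}}.$$

The variable $U$ is uniform on $(0,1)$, $F^{-1}$ is the quantile function, and $\mu$ is the mean when there is no predictor. The letters $C,c$ denote generic positive constants.

## 2. Sharp lower bounds for all finite-valued observations

A *protocol* for $n$ subjects uses a random element $\omega$ and proceeds in finitely many steps. At each step it selects a subject $i$ and a finite Borel partition of the line, and it learns which cell contains $T_i$. Both selections are measurable functions of $\omega$ and all earlier answers. The *record* consists of $\omega$ and the answers, and an estimator is any function of the record.

We write $T_i=F^{-1}(U_i|X_i)$, where the $U_i$ are independent, uniform and independent of $\omega$. Two kinds of predictor are considered.

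- A *random predictor*: the $X_i$ are independent with a known, continuous and positive density $f$ on $[0,1]$. They are part of $\omega$.
- A *chosen predictor*: subjects are enrolled in order, and $X_i$ is selected at enrollment from $\omega$ and the earlier answers.

Let $N_i$ be the number of different records that arise as $T_i$ varies, with $\omega$ and all $U_l$, $l\ne i$, held fixed. For a real $K\ge1$, a *$K$-protocol* is one with $\mathbb E\{N_i|X_i\}\le K+1$ for all $i$ and $F$.

CSC is a 1-protocol. Interval censoring with $K$ inspections is a $K$-protocol, and so is mixed case censoring [21] with $K$ inspections on average given $X$. If each subject answers at most $b$ binary questions, interleaved across subjects in any way, then one may take $K=2^b-1$. Noisy answers are covered by including the noise in $\omega$.

Next we define the coefficient of difficulty. A *$K$-code* is a Markov kernel $(P_t)$ with real output $Y$ such that, for some measure $\Lambda$,

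$$P_t\le\Lambda\ \text{ for all inputs } t,\qquad \Lambda(\mathbb R)\le K+1. \tag{2.1}$$

For example, suppose that $Y$ belongs to a random list of $K+1$ numbers drawn independently of the input. Then (2.1) holds with $\Lambda$ equal to the expected counting measure of the list. For $T\sim F$ with a finite mean, set

$$V_K(F):=\inf\{\mathrm{Var}(Y):\ Y\text{ is the output of a $K$-code with input }T,\ \mathbb E\{Y|T\}=T\}. \tag{2.2}$$

As in [7], the minimax is local. The oracle knows an anchor distribution that is close to the true one.

**Assumption 2.1.** For every $x$, the anchor $F_0(\cdot|x)$ is a nondegenerate distribution on $[0,\infty)$ with a finite mean $m_0(x)$. Also, $\int|F_0(t|x')-F_0(t|x)|\,dt\to0$ as $x'\to x$.

Atoms and unbounded supports are allowed. Introduce the class

$$\mathcal F_n:=\Big\{F:\ \Big|\frac{dF(\cdot|x)}{dF_0(\cdot|x)}-1\Big|\le\frac1{\ln n}\text{ for all }x,\quad m-m_0\in\mathcal S(\alpha,Q)\Big\}. \tag{2.3}$$

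Without a predictor, $\mathcal F_n$ is defined by the first condition alone. Write $V(x):=V_K(F_0(\cdot|x))$ and

$$D_K:=\int_0^1\frac{V(x)}{f(x)}\,dx\quad\text{(random predictor)},\qquad D_K:=\Big[\int_0^1V^{1/2}(x)\,dx\Big]^2\quad\text{(chosen predictor)}. \tag{2.4}$$

**Theorem 2.1 (Lower bounds).** *(i) Under Assumption 2.1,*

$$\liminf_{n\to\infty}\ \inf\ \sup_{F\in\mathcal F_n}n^{\frac{2\alpha}{2\alpha+1}}\,\mathbb E_F\|\tilde m-m\|^2\ \ge\ P(\alpha,Q)\,D_K^{\frac{2\alpha}{2\alpha+1}}. \tag{2.5}$$

*(ii) Without a predictor, for every nondegenerate $F_0$ with a finite mean,*

$$\liminf_{n\to\infty}\ \inf\ \sup_{F\in\mathcal F_n}n\,\mathbb E_F(\tilde\mu-\mu)^2\ \ge\ V_K(F_0). \tag{2.6}$$

*The infima are over all $K$-protocols and all estimators, which may depend on $F_0$, $\alpha$ and $Q$. The right sides may be infinite.*

The estimators in this theorem need not be unbiased. The link with (2.2) is a duality. For a bounded function $h$ on $(0,1)$ let

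$$I_K(h):=\sup\,\mathbb E\{2h(U)Y-Y^2\},$$

where the supremum is over $K$-codes with input $U$ and $\mathbb EY^2<\infty$. This bounds the Fisher information that one subject can transmit about the score $h$. Let $\mathcal H$ be the convex set of bounded $h$ with $\int h=0$ and $I_K(h)\le1$.

**Theorem 2.2 (The coefficient).** *Let $F$ have a finite mean.*

*(i) The infimum in (2.2) is attained whenever it is finite, and*

$$V_K^{1/2}(F)=\sup_{h\in\mathcal H}\int_0^1F^{-1}(u)h(u)\,du. \tag{2.7}$$

*(ii) We have*

$$\max\Big\{\mathrm{Var}(T),\frac{V_1(F)}K\Big\}\le V_K(F)\le V_1(F)=\Big[\int_0^\infty\sqrt{F(t)S(t)}\,dt\Big]^2. \tag{2.8}$$

*(iii) If $T\le b$, then $V_K(F)\le\mathrm{Var}(T)+b^2/(12K^2)$.*

For $K=1$ and a chosen predictor, $D_1$ is the infimum of (1.2) over designs. Thus no other binary question, and no amount of interaction, improves on well-designed CSC. The ratio $V_1/\mathrm{Var}(T)$ is the factor by which the sample must grow to match the sample mean of direct data. It equals $3\pi^2/16\approx1.85$ for a uniform lifetime and $\pi^2/4\approx2.47$ for an exponential one.

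By (2.8), $V_K(F)$ is finite if and only if $\int S^{1/2}<\infty$, whatever the value of $K$. This is stronger than a finite variance, as the tail $S(t)=(t\ln t)^{-2}$ shows. If the condition fails, no fixed number of outcomes per subject gives the classical local rate.

## 3. Design and estimation for a controlled study

### 3.1. Systematic inspection and the oracle-estimator

Let $y:(0,K+1)\to\mathbb R$ be nondecreasing and set

$$z(s):=\int_s^{s+1}y(r)\,dr,\qquad 0\le s\le K. \tag{3.1}$$

The function $z$ is nondecreasing and continuous, with possibly infinite values at $0$ and $K$. Draw one uniform variable $W$ and inspect the subject at the times

$$z(W),\ z(W+1),\ z(W+2),\dots, \tag{3.2}$$

for as long as the argument is less than $K$. There are $K$ inspections if $K$ is an integer, and $K$ on average otherwise. An inspection at a negative time has a known answer.

Let $\kappa$ be the number of these times that are smaller than $T$, and define the pseudo-response

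$$Y:=y(W+\kappa). \tag{3.3}$$

We call (3.2)–(3.3) the *systematic design* $y$.

**Theorem 3.1 (Complete class).** *A systematic design is a $K$-code, and $\mathbb E\{Y|T=t\}=t$ whenever $z(0)\le t\le z(K)$.*

*Conversely, let $(P_t)$ be any $K$-code such that $P_t$ has mean $t$ for all $t$ in a set $\mathcal T\subset\mathbb R$. Then there is one systematic design with $\mathcal T\subset[z(0),z(K)]$ such that*

$$\mathbb E\{\phi(Y)|T=t\}\le\int\phi\,dP_t\qquad\text{for all }t\in\mathcal T\text{ and all convex }\phi:\mathbb R\to\mathbb R. \tag{3.4}$$

The search over all randomized questions and all decoders therefore reduces to the choice of one monotone function.

Now let $D_K<\infty$. For a chosen predictor, the oracle draws $X$ from the density $f\propto V^{1/2}$. At $X=x$ it uses a systematic design that attains $V(x)$. Set

$$J(D,Q):=\Big[\frac{nQ(\alpha+1)(2\alpha+1)}{D\alpha\pi^{2\alpha}}\Big]^{\frac1{2\alpha+1}},\qquad \lambda_j:=\big(1-(j/J)^\alpha\big)_+. \tag{3.5}$$

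With $J=J(D_K,Q)$, the oracle-estimator is

$$\tilde m^*:=m_0+\sum_j\lambda_j\Big[\frac1n\sum_{i=1}^n\frac{(Y_i-m_0(X_i))\varphi_j(X_i)}{f(X_i)}\Big]\varphi_j. \tag{3.6}$$

**Theorem 3.2 (Sharpness).** *If Assumption 2.1 holds and $D_K<\infty$, then (3.6) attains the bound (2.5). Without a predictor, if $V_K(F_0)<\infty$, then the average of the pseudo-responses attains (2.6).*

### 3.2. A data-driven two-stage design

Introduce the density $\gamma(t):=[(e+t)\ln^2(e+t)]^{-1}$ on $[0,\infty)$, and set $w(t):=\int_0^t[\gamma(r)]^{-1}dr$. The following lemma provides a library of designs that depends only on $K$.

**Lemma 3.1.** *There are systematic designs $y_1,y_2,\dots$, unbiased for all $t\ge0$, with the following properties. The functions $v_l(t):=\mathbb E\{Y^2|T=t\}$ are convex and continuous, with $v_l(0)\le Cl$ and $|v_l'|\le Cl/\gamma$. For every $F$ with $\mathbb E\,w(T)<\infty$,*

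$$\inf_l\mathbb E\,v_l(T)=V_K(F)+\mu^2. \tag{3.7}$$

Set $n_0:=\lceil n/\ln n\rceil$, $n_1:=n-2n_0$ and $k_n:=\lceil\ln\ln n\rceil$. Let $f_0:=f$ for a random predictor and $f_0:=1$ for a chosen one.

*First stage.* Take $2n_0$ subjects with $X\sim f_0$ and inspect each once, at an independent time $Z\sim\gamma$. Divide $[0,1]$ into $k_n$ equal cells $A$ and define

$$\hat E_A[\psi]:=\psi(0)+\frac1{n_0|A|}\sum_{i\le n_0}\frac{I(X_i\in A)\,I(Z_i\le\ln n)\,I(T_i>Z_i)\,\psi'(Z_i)}{f_0(X_i)\gamma(Z_i)}. \tag{3.8}$$

Let $\hat l(A)$ minimize $\hat E_A[v_l]$ over $l\le k_n$. For $x\in A$, let $\hat\mu(x)$ be (3.8) with $\psi(t)=t$, and put

$$\hat V(x):=\big(\hat E_A[v_{\hat l(A)}]-\hat\mu^2(x)\big)_++1/k_n.$$

The other half of the first stage gives

$$\tilde\theta_j:=\frac1{n_0}\sum_{n_0<i\le2n_0}\frac{I(T_i>Z_i)\varphi_j(X_i)}{f_0(X_i)\gamma(Z_i)}.$$

*Second stage.* The remaining subjects have $X\sim\hat f$, where $\hat f:=f$ for a random predictor and $\hat f\propto\hat V^{1/2}$ for a chosen one. A subject with $X\in A$ is inspected by the design $y_{\hat l(A)}$. Set

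$$\hat\theta_j:=\int_0^1\hat\mu\varphi_j+\frac1{n_1}\sum_{i>2n_0}\frac{(Y_i-\hat\mu(X_i))\varphi_j(X_i)}{\hat f(X_i)}.$$

Partition $\{0,\dots,n\}$ into consecutive blocks $B$, where a block that starts at $j$ ends at $\min(n,\lfloor j+j/\ln n\rfloor)$. With $0/0:=0$, the estimator is

$$\hat m:=\sum_B\frac{\sum_{j\in B}\hat\theta_j\tilde\theta_j}{\sum_{j\in B}\hat\theta_j^2}\sum_{j\in B}\hat\theta_j\varphi_j. \tag{3.9}$$

This is blockwise shrinkage [7, 8] with weights found by linear aggregation [19], which avoids the need for high moments.

**Theorem 3.3 (Adaptation).** *Fix $\delta>0$, $M<\infty$ and any sequence $\epsilon_n\to0$. Let $\mathcal G_n$ consist of all $F$ with*

$$\sup_x\mathbb E\{T^{2+\delta}|X=x\}\le M,\qquad\iint|F-F_0|\,dt\,dx\le\epsilon_n,\qquad m-m_0\in\mathcal S(\alpha,Q),$$

*and let $F_0$ satisfy the same moment bound.*

*(i) If Assumption 2.1 holds and $m_0\in\mathcal S(\alpha,Q')$ for some $Q'<\infty$, then*

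$$\sup_{F\in\mathcal G_n}\mathbb E_F\|\hat m-m\|^2\le(1+o(1))\,P(\alpha,Q)(D_K/n)^{\frac{2\alpha}{2\alpha+1}}.$$

*(ii) Without a predictor, drop the Sobolev condition, use a single cell, and let $\bar Y$ be the average of the second-stage pseudo-responses. Then $\sup_{\mathcal G_n}n\mathbb E_F(\bar Y-\mu)^2\le V_K(F_0)+o(1)$. Here $F_0$ may be degenerate.*

The procedure does not use $F_0,\alpha,Q,\delta,M$ or $\epsilon_n$. For suitable $M$ and $\epsilon_n$ we have $\mathcal F_n\subset\mathcal G_n$, so it matches the oracle.

### 3.3. Unbounded lifetimes without a moment assumption

With direct data, the sample mean is efficient at every distribution with a finite variance. The next theorem describes what remains of this property.

**Theorem 3.4.** *Consider estimation of the mean without a predictor.*

*(i) For every $K\ge1$ and $\eta>0$ there are a two-stage interval-censoring $K$-protocol and an estimator such that*

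$$\limsup_{n\to\infty}n\,\mathbb E_F(\hat\mu_n-\mu)^2\le(1+\eta)V_K(F)\quad\text{for every }F\text{ with }\int_0^\infty S^{1/2}<\infty. \tag{3.10}$$

*(ii) No sequence of protocols that ask each subject at most one binary question, and no sequence of estimators, satisfies (3.10) with $K=1$ and $\eta=0$.*

The reason for (ii) is that protection against remote tails requires a positive fraction of questions whose answers are almost certain. Such questions carry almost no information about the rest of the distribution.

## 4. Conclusions and further research

1. For the mean and for mean regression, well-designed interval censoring is the most efficient observation with a given number of outcomes. The unavoidable loss is the replacement of $\mathrm{Var}(T)$ by $V_K$.

2. The optimal inspection times are all increasing functions of one uniform variable. Under a moment of order greater than two, interaction beyond one pilot stage gives no first-order gain.

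3. For $K>1$, the coefficient $V_K$ is obtained from the convex program (A.2). We do not have a closed form for it. The library in Lemma 3.1 is an asymptotic device, and its numerical implementation is not studied here.

4. It would be of interest to treat vector responses and an unknown density of a random predictor, and to decide whether Theorem 3.4(ii) holds for $K>1$.

## Appendix: Proofs

We begin with Theorem 3.1, since the other proofs use it.

**Proof of Theorem 3.1.** For a systematic design, $\{s\in(0,K):z(s)<t\}$ is an interval $(0,\tau)$ with $\tau=\tau(t)\in[0,K]$. Given $T=t$, the variable $W+\kappa$ is the first point of $W+\mathbb Z$ in $[\tau,\infty)$. It is therefore uniform on $(\tau,\tau+1)$.

Hence (2.1) holds with $\Lambda$ equal to the image of Lebesgue measure on $(0,K+1)$ under $y$. Also $\mathbb E\{Y|T=t\}=z(\tau)$, which by continuity equals $t$ when $z(0)\le t\le z(K)$.

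For the converse, enlarge $\Lambda$ so that its mass is $K+1$. Let $y$ be the nondecreasing function that maps Lebesgue measure on $(0,K+1)$ to $\Lambda$. It does not depend on $t$.

Fix $t\in\mathcal T$. Then $P_t$ is the image under $y$ of $p(r)dr$, where $p:=(dP_t/d\Lambda)\circ y$ satisfies $0\le p\le1$ and $\int p=1$. Pointwise,

$$(p-I_{(0,1)})(y-y(1))\ge0.$$

Integration gives $t\ge z(0)$, and symmetrically $t\le z(K)$. Thus $z(\tau)=t$.

If $\tau=0$, then $t=z(0)$ and the displayed product vanishes almost everywhere. The measure $P_t$ and the conditional law of $Y$ then agree off the point $y(1)$, so they are equal. The case $\tau=K$ is symmetric.

If $0<\tau<K$, let $\ell$ be the affine function that agrees with $\phi$ at $y(\tau)$ and $y(\tau+1)$. Take a supporting line if these points coincide. The difference $\phi-\ell$ is nonpositive between the two points and nonnegative elsewhere. Therefore

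$$(p-I_{(\tau,\tau+1)})\cdot(\phi-\ell)\circ y\ge0.$$

The two laws have the same mass and mean, so $\ell$ cancels on integration. This gives (3.4). ∎

**Proof of Theorem 2.2.** Let $\mathcal L$ be the set of measures on $\mathbb R$ with mass at most $K+1$. It is compact and metrizable in the vague topology. With $\inf\emptyset=\infty$, define

$$v(\Lambda,t):=\inf\Big\{\int r^2P(dr):\ P\le\Lambda\text{ is a probability measure with mean }t\Big\}. \tag{A.1}$$

This function is jointly convex. It is also jointly lower semicontinuous. Indeed, let $(\Lambda_k,t_k)\to(\Lambda,t)$, and let $P_k\le\Lambda_k$ have means $t_k$ and second moments at most $c$. A subsequence converges weakly to some $P\le\Lambda$. Its second moment is at most $c$, and its mean is $t$ by uniform integrability.

For $g\in L_1(0,1)$ set

$$\Phi(g):=\inf_{\Lambda\in\mathcal L}\int_0^1v(\Lambda,g(u))\,du. \tag{A.2}$$

We may restrict to $\Lambda$ of mass $K+1$. By the preceding proof, the systematic design of such a $\Lambda$ attains $v(\Lambda,t)$ wherever this value is finite. Hence $\Phi(g)$ is the infimum of $\mathbb EY^2$ over $K$-codes with $\mathbb E\{Y|U\}=g(U)$. Since outputs may be translated,

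$$V_K(F)=\Phi(F^{-1})-\mu^2=\Phi(F^{-1}-\mu).$$

Compactness of $\mathcal L$ and Fatou's lemma show that the infimum in (A.2) is attained. Applied along almost everywhere convergent subsequences, they also show that $\Phi$ is lower semicontinuous on $L_1$. Moreover, $\Phi$ is convex and $\Phi(ag)=a^2\Phi(g)$ for real $a\ne0$. In particular, $\Phi^{1/2}$ satisfies the triangle inequality.

By definition, $I_K(h)=\sup_g\{2\int gh-\Phi(g)\}$. The Fenchel–Moreau theorem for the pair $(L_1,L_\infty)$ gives

$$\Phi(g)=\sup_{h\in L_\infty}\Big\{2\int gh-I_K(h)\Big\}.$$

Now $I_K(h)=\int h^2-\inf\mathbb E(Y-h(U))^2$, and this infimum is unchanged when a constant is added to $h$. So for centered $g$ it suffices to use centered $h$. Optimizing over the scale of $h$ gives (2.7).

We turn to (ii). The bounds $\mathrm{Var}(T)\le V_K\le V_1$ are immediate. Put $a:=\int\sqrt{FS}$. If $0<a<\infty$, draw $Z$ from the density $f^Z:=\sqrt{FS}/a$ and set

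$$Y:=\mu+\frac{I(T>Z)-S(Z)}{f^Z(Z)}.$$

This 1-code is unbiased and has variance $a^2$. Hence $V_1\le a^2$, which is also clear when $a$ is $0$ or $\infty$.

Suppose that $V_K<\infty$, and take an optimal systematic design. Then $z(0)\le T\le z(K)$ almost surely. With $z'(s):=y(s+1)-y(s)\ge0$,

$$Y=y(W)+\sum_{j\ge0:\ W+j<K}z'(W+j)\,I(T>z(W+j)).$$

Given $W$, these indicators have nonnegative covariances. Therefore

$$\mathrm{Var}(Y)\ge\int_0^K[z'(s)]^2(FS)(z(s))\,ds\ge\frac1K\Big[\int_0^Kz'(s)\sqrt{(FS)(z(s))}\,ds\Big]^2=\frac{a^2}K.$$

This proves (2.8).

For (iii), take $y(r)=b(r-1/2)/K$. Then $z(s)=bs/K$ and $\mathrm{Var}(Y|T)=b^2/(12K^2)$. ∎

The next lemma bounds the information in an interactive protocol. Write $q_x:=F_0^{-1}(\cdot|x)$. Let $h_x(u)$ be bounded and measurable with $\int h_x=0$, and let $G$ satisfy $|G(x)h_x(u)|\le\delta<1$. Define $F_G(\cdot|x)$ as the law of $q_x(\tilde U)$, where $\tilde U$ has density $1+G(x)h_x$.

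A record specifies the predictors, together with sets $A_i$ known to contain the $T_i$. Given $\omega$, its probability is $\prod_iF_G(A_i|X_i)$. The score for perturbing $G$ in a direction $a$ is therefore $\sum_ia(X_i)\xi_i$, where

$$\xi_i:=\frac{\int h_{X_i}(u)\,I(q_{X_i}(u)\in A_i)\,du}{F_G(A_i|X_i)},\qquad 0/0:=0.$$

**Lemma A.1.** *For every $K$-protocol and every bounded measurable $a$, under $F_G$,*

$$\mathbb E\Big[\sum_ia(X_i)\xi_i\Big]^2\le\frac1{1-\delta}\sum_i\mathbb E\{a^2(X_i)I_K(h_{X_i})\}.$$

*Proof.* Let $\tilde U_i$ be the increasing transform of $U_i$ that has density $p_i:=1+G(X_i)h_{X_i}$. Then $T_i=q_{X_i}(\tilde U_i)$. Put $\zeta_i:=h_{X_i}(\tilde U_i)/p_i(\tilde U_i)$, so that $\xi_i=\mathbb E\{\zeta_i|\text{record}\}$.

Given $\omega$, each record corresponds to a product set of values of $(U_1,\dots,U_n)$. So the $\zeta_i$ are independent given the record. For $i<l$ this yields

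$$\mathbb E\{a(X_i)a(X_l)\xi_i\xi_l\}=\mathbb E\{a(X_i)a(X_l)\zeta_i\zeta_l\}=0,$$

because $\omega,U_1,\dots,U_{l-1}$ determine $X_i,X_l,\zeta_i$, and $\zeta_l$ has conditional mean zero given them.

Now condition on $X_i=x$. Then $\tilde U_i$ is independent of $(\omega,(U_l)_{l\ne i})$. The latter variables determine a list of at most $N_i$ possible values of $\xi_i$. The expected counting measure of this list has mass at most $K+1$. So the conditional law of $\xi_i$ given $\tilde U_i=u$ is a $K$-code, and

$$\mathbb E\{\xi_i^2|x\}=\mathbb E\{2\xi_i\zeta_i-\xi_i^2|x\}=\int_0^1\big[2h_x(u)\mathbb E\{\xi_i|u,x\}-p_i(u)\mathbb E\{\xi_i^2|u,x\}\big]du\le\frac{I_K(h_x)}{1-\delta}.$$

The last step uses $p_i\ge1-\delta$ and the definition of $I_K$ for the output $(1-\delta)\xi_i$. ∎

**Proof of Theorem 2.1.** For (ii), take $h\in\mathcal H$ and $G\equiv\theta$ with $|\theta|\le n^{-1/4}$. These laws belong to $\mathcal F_n$ for large $n$, and their mean has derivative $\int F_0^{-1}h$. Use a smooth prior with Fisher information $O(n^{1/2})$. By Lemma A.1 and the van Trees inequality [11], the Bayes risk is at least $(\int F_0^{-1}h)^2/(n+o(n))$. Now apply (2.7).

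Part (i) is proved in three steps.

*Step 1: least favorable scores.* By Assumption 2.1, $x\mapsto q_x$ is continuous in $L_1$. By (2.7) and (2.8), $V$ is lower semicontinuous and positive. It is thus an increasing limit of continuous functions $V^-$ with $0<V^-<V$. By monotone convergence, it suffices to prove (2.5) with the coefficient $D^-$ obtained from one such $V^-$ in (2.4).

Let $\bar s^2:=V^-/f$ for a random predictor and $\bar s^2:=\sqrt{V^-}\int\sqrt{V^-}$ for a chosen one, with $\bar s>0$. In both cases $\|\bar s\|^2=D^-$. Fix a small $\eta>0$. By uniform approximation there is a cosine polynomial $s$, of some degree $r$, with

$$s(0)=s(1)=0,\qquad|s|\le\bar s,\qquad\|s\|^2\ge(1-\eta)D^-.$$

For every protocol and every $i$,

$$\mathbb E\{s^4(X_i)/V^-(X_i)\}\le D^-. \tag{A.3}$$

For a random predictor this follows by integration. For a chosen one, $\bar s^4/V^-\equiv D^-$.

For each $x_0$, formula (2.7) gives an $h\in\mathcal H$ with $\int q_xh>\sqrt{V^-(x)}$ for all $x$ near $x_0$. A finite partition of unity gives uniformly bounded $h_x^\circ\in\mathcal H$ that satisfy this inequality for every $x$. Set $h_x:=s(x)h^\circ_x/\int q_xh^\circ_x$. Then

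$$\int q_xh_x=s(x),\qquad I_K(h_x)\le s^2(x)/V^-(x). \tag{A.4}$$

In particular, the regression of $F_G$ is $m_0+sG$.

*Step 2: the prior.* Take $J=J(D^-,(1-\eta)Q)$ and $\lambda_j$ from (3.5). In the rest of this proof, sums are over $\eta J\le j<J$. Set

$$G=\sum\theta_j\varphi_j,\qquad\theta_j=\sigma_j\varepsilon_j,\qquad\sigma_j^2:=\frac{\lambda_j}{n(1-\lambda_j)}.$$

The $\varepsilon_j$ are independent with a common smooth, symmetric, compactly supported density. It has variance 1 and Fisher information at most $1+\eta$. Since $\alpha>1/2$, we have $\sup|G|\le CJn^{-1/2}=o(1/\ln n)$. The first condition in (2.3) therefore holds for large $n$.

For $j>r$, the function $s\varphi_j$ has norm $\|s\|$ and involves only frequencies within $r$ of $j$. So the Sobolev functional of $sG$ has prior mean at most

$$\|s\|^2\sum\sigma_j^2[1+(\pi(j+r))^{2\alpha}]\le(1-\eta+o(1))Q.$$

Changing one $\varepsilon_j$ changes this functional by at most $CJ^{2\alpha}/n\le C/J$. By the bounded differences inequality, $F_G\in\mathcal F_n$ outside a set of prior probability $e^{-cJ}$.

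Projecting $\tilde m-m_0$ onto the ball of radius $Q^{1/2}$ does not increase the risk on $\mathcal F_n$, and it makes the loss bounded. Hence the minimax risk is at least the Bayes risk minus $Ce^{-cJ}$.

*Step 3: the Bayes risk.* We follow the van Trees argument. Let $\Psi_j$ be the derivative in $\theta_j$ of the logarithm of the joint density of $\theta$ and the record. Integration by parts gives

$$\mathbb E\{(\tilde m(x)-m(x))\Psi_j\}=s(x)\varphi_j(x).$$

Set $\Xi(x):=n^{-1}s(x)\sum\lambda_j\varphi_j(x)\Psi_j$. From $\mathbb E\|\tilde m-m-\Xi\|^2\ge0$ we get

$$\mathbb E\|\tilde m-m\|^2\ge2n^{-1}\|s\|^2\sum\lambda_j-\mathbb E\|\Xi\|^2. \tag{A.5}$$

The prior and likelihood parts of $\Xi$ are uncorrelated. The prior part contributes at most $(1+\eta)n^{-1}\|s\|^2\sum\lambda_j(1-\lambda_j)$ to $\mathbb E\|\Xi\|^2$. The likelihood part is $n^{-1}s(x)\sum_iL(x,X_i)\xi_i$, where $L(x,x'):=\sum\lambda_j\varphi_j(x)\varphi_j(x')$.

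Summation by parts gives

$$|L(x,x')|\le\frac C{|x-x'|},\qquad\Big|\int L^2(x,x')\,dx-\sum\lambda_j^2\Big|\le\min\Big\{J,\frac C{\sin\pi x'}\Big\}.$$

Since $s$ is continuous and vanishes at both endpoints, uniformly in $x'$,

$$\int s^2(x)L^2(x,x')\,dx=s^2(x')\sum\lambda_j^2+o(J).$$

By Lemma A.1, (A.3) and (A.4), the likelihood part contributes at most $n^{-1}[D^-\sum\lambda_j^2+o(J)]$. Substitution in (A.5) yields

$$\mathbb E\|\tilde m-m\|^2\ge n^{-1}\Big[(1-3\eta)D^-\sum\lambda_j-o(J)\Big].$$

Here $\sum\lambda_j\ge J[\alpha/(\alpha+1)-\eta-o(1)]$. Finally,

$$\frac Dn\cdot\frac{\alpha J(D,Q)}{\alpha+1}=P(\alpha,Q)(D/n)^{\frac{2\alpha}{2\alpha+1}}.$$

Letting $\eta\to0$ completes the proof. ∎

**Proof of Theorem 3.2.** The set of pairs $(x,\Lambda)$ with $\int v(\Lambda,q_x(u))\,du\le V(x)+m_0^2(x)$ is Borel and has nonempty sections. By von Neumann's selection theorem, the optimal design can be chosen measurably for almost every $x$.

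For $F\in\mathcal F_n$, absolute continuity gives $\mathbb E\{Y|X\}=m(X)$. Also,

$$\mathbb E\{(Y-m_0(X))^2|X\}\le(1+1/\ln n)V(X).$$

Without a predictor, this proves the assertion.

With a predictor, the bracket in (3.6) is unbiased for the $j$th coefficient of $m-m_0$. Its variance is at most $(1+1/\ln n)n^{-1}\int V\varphi_j^2/f$. By the Riemann–Lebesgue lemma, the last integral tends to $D_K$ as $j\to\infty$. So the MISE is at most

$$(1+o(1))\frac{D_K}n\sum_{j\ge0}\lambda_j^2+Q(\pi J)^{-2\alpha}=(1+o(1))P(\alpha,Q)(D_K/n)^{\frac{2\alpha}{2\alpha+1}}. \tag{A.6}$$

This is the required bound. ∎

**Proof of Lemma 3.1.** Take $Z\sim\gamma$ and an independent random sign $\varsigma$. For a real input $r$, the output $2\varsigma I(\varsigma r>Z)/\gamma(Z)$ defines a 1-code with mean $r$ and second moment $2w(|r|)$. Call it the universal code.

Fix $F$ with $\mathbb E\,w(T)<\infty$, and fix $\epsilon\in(0,1)$. By dominated convergence there is a finite-valued Borel function $\phi$ on $\mathbb R$ with $2\mathbb E\,w(|T-\phi(T)|)\le\epsilon^2$. After a change on an $F$-null set, each value of $\phi$ has positive probability. The triangle inequality gives

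$$\Phi^{1/2}(\phi\circ F^{-1})\le\Phi^{1/2}(F^{-1})+\epsilon.$$

Let $Y_1$ be the output of an optimal code for $\phi(T)$. It is unbiased, with a finite second moment, at every value of $\phi$. Let $Y_2$ be the output of the universal code for $T-\phi(T)$. Report $Y_1/(1-\epsilon)$ with probability $1-\epsilon$, and $Y_2/\epsilon$ otherwise. This is a $K$-code, and it is unbiased on all of $\mathbb R$.

By Theorem 3.1, there is a systematic design whose second moment function $v=v(\Lambda,\cdot)$ is convex and satisfies

$$0\le v(t)\le C(1+w(|t|)),\qquad\mathbb E\,v(T)\le\frac{(\Phi^{1/2}(F^{-1})+\epsilon)^2}{1-\epsilon}+\epsilon.$$

For $t\ge0$, convexity gives $-v(-1)\le v'(t)\le v(2t+1)/(t+1)\le C/\gamma(t)$. The constants here depend on $F$ and $\epsilon$.

For each integer $k$, consider all systematic designs that are unbiased on $\mathbb R$ and have finite $v$, with $v(0)\le k$ and $|v'|\le k/\gamma$ on $[0,\infty)$. Choose countably many of them whose functions $v$ are dense in this family for locally uniform convergence on $[0,\infty)$. Since $v\le k(1+w)$ there, dominated convergence shows that the union over $k$ satisfies (3.7). Enumerate the union, with repetitions, so that the $l$th design has $k\le Cl$. ∎

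**Proof of Theorem 3.3.** All bounds are uniform over $\mathcal G_n$ and hold for large $n$. Define

$$\rho(x):=\mathbb E\{(Y-\hat\mu(x))^2\mid X=x,\text{ first stage}\}/\hat f(x).$$

We first show that

$$\sup_x\rho(x)\le(\ln n)^C,\qquad\mathbb E\int\rho\le D_K+o(1). \tag{A.7}$$

The summands in (3.8) are bounded by a power of $\ln n$. Also $\hat V\ge1/k_n$, and $\mathbb E\{v_l(T)|x\}\le Ck_n$ for $l\le k_n$. This gives the first bound.

Let $E_A[\psi]$ be the average of $\mathbb E\{\psi(T)|x\}$ over $x\in A$, and let $\mu_A$ be the average of $m$. For $\psi(t)=t$ and for $\psi=v_l$, $l\le k_n$, the bias of (3.8) is at most

$$Ck_n\int_{\ln n}^\infty\frac{t^{-2-\delta}}{\gamma(t)}\,dt=o(k_n^{-2}).$$

By Chebyshev's inequality, with probability at least $1-n^{-1/2}$ all these estimates are within $k_n^{-2}$ of their targets.

For $x\in A$ put $V_n(x):=\min_{l\le k_n}E_A[v_l]-\mu_A^2\ge0$. On the above event, the average of $\rho\hat f$ over $A$ satisfies

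$$E_A[v_{\hat l(A)}]-2\hat\mu\mu_A+\hat\mu^2\le\hat V\le V_n+2/k_n.$$

Thus $\int\rho\le(\int\hat V^{1/2})^2$ for a chosen predictor. For a random predictor, continuity of $f$ gives $\int\rho\le(1+o(1))\int\hat V/f$.

The conditions defining $\mathcal G_n$ imply $\iint|F-F_0|/\gamma\to0$. So for fixed $k$ the step function $\min_{l\le k}E_A[v_l]-\mu_A^2$, which eventually dominates $V_n$, converges in $L_1(dx)$ to

$$\min_{l\le k}\mathbb E_{F_0}\{v_l(T)|x\}-m_0^2(x).$$

By Lemma 3.1, this bounded function decreases to $V(x)$ as $k\to\infty$. Hence $\int(V_n-V)_+\to0$. The exceptional event contributes at most $n^{-1/2}(\ln n)^C$, and (A.7) follows.

Given the first stage, $\bar Y$ is unbiased with variance at most $\rho/n_1$. This proves (ii).

For (i), note that $\hat\theta_j$ is conditionally unbiased for $\int m\varphi_j$, with variance at most $n_1^{-1}\int\rho\varphi_j^2$. Take $J=J(D_K,Q)$. For $j\in B$, set $\bar\lambda_j:=1$ if $\min B\le J^{1/2}$, and $\bar\lambda_j:=\lambda_{\min B}$ otherwise. These weights are nonincreasing and constant on blocks. They satisfy $\lambda_j\le\bar\lambda_j\le1$ and $\sum\bar\lambda_j^2=(1+o(1))\sum\lambda_j^2$.

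Consider $\bar m:=\sum\bar\lambda_j\hat\theta_j\varphi_j$. Its squared bias is at most $(Q+o(1))(\pi J)^{-2\alpha}$, because the Sobolev tail of $m_0$ beyond $J^{1/2}$ tends to zero. Summation by parts gives

$$\int_0^1\Big|\sum_{j\ge1}\bar\lambda_j^2\cos(2\pi jx)\Big|\,dx\le C\ln n.$$

By (A.7), the integrated variance of $\bar m$ is at most $n_1^{-1}[(D_K+o(1))\sum\bar\lambda_j^2+(\ln n)^C]$. So $\bar m$ satisfies the bound (A.6).

Let $e_B$ be the normalized nonzero functions among the $\sum_{j\in B}\hat\theta_j\varphi_j$. They are orthonormal, there are $O(\ln^2n)$ of them, and their span contains $\bar m$. They are also independent of $(\tilde\theta_j)$. Given these functions, the coefficient of $e_B$ in (3.9) is unbiased for $\int me_B$, with variance at most

$$n_0^{-1}\int e_B^2(x)\,\frac{\mathbb E\{w(T)|x\}}{f_0(x)}\,dx\le\frac C{n_0}.$$

Therefore $\mathbb E\|\hat m-m\|^2\le\mathbb E\|\bar m-m\|^2+Cn^{-1}\ln^3n$, which proves (i). ∎

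**Proof of Theorem 3.4(i).** Use $n':=\lceil n/(1+\eta)\rceil$ subjects to estimate $\mathbb E\min(T,b_n)$, and the others to estimate $\int_{b_n}^\infty S$.

For fixed $b$, the distributions on $[0,b]$ form a compact set in $L_1$, and $V_K$ is lower semicontinuous on it. Theorem 3.3(ii), applied along convergent subsequences, gives

$$\sup_{F\text{ on }[0,b]}\big[n\mathbb E_F(\bar Y-\mu)^2-V_K(F)\big]_+\to0.$$

Choose powers of two $b_n\to\infty$, with $b_n\le n^{1/4}$, so slowly that this remains true for the sample size $n'$ and $b=b_n$. Apply that procedure to $\min(T,b_n)$. By the triangle inequality and (2.8), the value of $V_K^{1/2}$ for this variable is at most $V_K^{1/2}(F)+\int_{b_n}^\infty S^{1/2}$. It remains to estimate the tail integral with mean squared error $o(1/n)$.

Let $N:=c(n-n')$ with a small absolute constant $c$. For each $j$ with $b_n\le2^j\le N^{1/2}$, put

$$S_j:=S(2^j),\qquad a_j:=2^jS_j^{1/2},\qquad M_j:=\lceil(N2^j)^{2/3}\rceil.$$

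In the first stage, inspect $M_j$ subjects at time $2^j$, and let $\hat S_j$ be the fraction of survivors. Put $\hat a_j:=2^j\hat S_j^{1/2}$ and $\hat a:=1+\sum\hat a_j$. In the second stage, inspect $M_j':=M_j+\lfloor N\hat a_j/\hat a\rfloor$ new subjects at uniform times in $[2^j,2^{j+1}]$. Since $\sum M_j\le CN$, at most $n-n'$ subjects are used.

The second-stage fraction of survivors, multiplied by $2^j$, is conditionally unbiased for $\int_{2^j}^{2^{j+1}}S$. These estimates are conditionally independent, with variances at most $a_j^2/M_j'$.

If $\hat a_j\ge a_j/2$, this variance is at most $2a_j\hat a/N$. By the Chernoff bound, the opposite event has probability at most $e^{-M_jS_j/4}$. On that event we use

$$a_j^2/M_j'\le a_j^2/M_j\le(a_j/N)(M_jS_j)^{1/2}.$$

Jensen's inequality gives $\mathbb E\hat a\le1+\sum a_j$. So the total variance is at most $CN^{-1}(1+\sum a_j)\sum a_j$. This is $o(1/n)$, because $\sum a_j\le2\int_{b_n/2}^\infty S^{1/2}\to0$.

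Finally, the bias is at most

$$S^{1/2}(N^{1/2})\int_{N^{1/2}}^\infty S^{1/2}=o(N^{-1/2}),$$

because $tS^{1/2}(t)$ is bounded. ∎

**Proof of Theorem 3.4(ii).** Suppose that such a procedure exists. Let $\mathcal X$ be the set of probability vectors $p$ on the points $2^j$, $j\ge0$, with $\sum2^jp_j^{1/2}<\infty$. It is complete in the metric $\sum2^j|p_j^{1/2}-\tilde p_j^{1/2}|$, and $V_1$ is finite on it.

The normalized risk $r_n(p):=n\mathbb E_p(\hat\mu_n-\mu)^2$ is lower semicontinuous by Fatou's lemma. So the sets $\{p:r_n(p)\le k\text{ for all }n\ge k\}$, $k=1,2,\dots$, are closed, and they cover $\mathcal X$. By Baire's theorem, one of them contains a ball of some radius $3a$. We may take its center $p^0$ to be nondegenerate. Fix this $k$.

Let $p$ be within distance $a$ of $p^0$. Let $t$ be the largest power of two not exceeding $a^2(n/k)^{1/2}/10$, and set

$$\epsilon:=a^2/t^2\le400k/(a^2n),\qquad p':=(1-\epsilon)p+\epsilon\delta_t,$$

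where $\delta_t$ is the unit mass at $t$. For large $n$, uniformly in $p$, the law $p'$ lies in the ball, and its mean exceeds that of $p$ by at least $9(k/n)^{1/2}$. By Chebyshev's inequality, $\hat\mu_n$ tests $p$ against $p'$ with both errors below $1/20$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the record, computed under $p$, is at least 1.

Call a question *idle* if one of its answers has probability at most $n^{-1/2}$ under $p$. Any question contributes at most $-\ln(1-\epsilon)\le2\epsilon$ to the divergence. By the chi-square bound, a question that is not idle contributes at most $Cn^{1/2}\epsilon^2$. The chain rule gives

$$1\le2\epsilon\,\mathbb E_p\{\text{number of idle questions}\}+Cn^{3/2}\epsilon^2.$$

So for large $n$ the expected number of idle questions is at least $c_0n$, where $c_0\in(0,1)$ depends only on $a$ and $k$.

Let $q$ be the quantile function of $p^0$, and take a nonzero $h\in\mathcal H$. Let $p^\theta$ be the law of $q(\tilde U)$, where $\tilde U$ has density $1+\theta h$ and $|\theta|\sup|h|\le\delta$. For small $\delta$, all these laws are within distance $a$ of $p^0$.

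By Lemma A.1, one question carries Fisher information at most $1/(1-\delta)$. Since the score is bounded, a question that is idle under $p^\theta$ carries $O(n^{-1/2})$. The total information is thus at most $n[(1-c_0)/(1-\delta)+o(1)]$. For a fixed smooth prior $\Pi$ with finite Fisher information, the van Trees inequality gives

$$\liminf_n\int r_n(p^\theta)\,\Pi(d\theta)\ge\frac{1-\delta}{1-c_0}\Big(\int qh\Big)^2.$$

On the other hand, $r_n(p^\theta)\le k$ for $n\ge k$. By the reverse Fatou lemma and the assumed property, the upper limit of the same integral is at most $\sup_\theta V_1(p^\theta)$. The optimal code for $p^0$ remains unbiased under $p^\theta$, so this supremum is at most $(1+\delta)V_1(p^0)$.

Let $\delta\to0$ and then take the supremum over $h$. By (2.7), $V_1(p^0)/(1-c_0)\le V_1(p^0)$. This is impossible because $0<V_1(p^0)<\infty$. ∎
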